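# How Many Preinvex Set-Valued Functions Must Share a Kernel on a Compact Set?

Claude

*Autonomous unpublished manuscript*

The Farkas–Minkowski theorem of Bhatia and Mehra requires all the functions to be preinvex with respect to one kernel. In this paper we ask whether it is enough that every $k$ of them share a kernel. For Lipschitz set-valued functions on compact subsets of $R^n$, the least such $k$ is $n+1$. For continuous functions no $k$ is enough, even on convex bodies in $R^{13}$. For $\alpha$-Hölder functions and $n\ge13$, the least $k$ lies between $c\,\alpha^{-1/8}$ and $n/\alpha+1$, where $c>0$ is absolute. Consequences for Lagrangian duality under the componentwise order are given.

## 1. INTRODUCTION AND PRELIMINARIES

Lagrangian duality for set-valued programs rests on theorems of the alternative. Lin [9] proved such a theorem for convex set-valued functions. Bhatia and Mehra [3] extended it to preinvex ones, a notion whose scalar form was studied by Weir and Mond [12], and applied it to fractional programming. Later, Yang, Li, and Wang [14], among others, weakened preinvexity to convexlike conditions. All these hypotheses are imposed on the whole family of functions at once.

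Martínez-Legaz [10] characterized the differentiable families that are invex with a common kernel, and Rinne, Nikulin, and Mäkelä [11] treated invexity in terms of Clarke's subdifferential. For differentiable functions on $R^n$ whose maximum has a minimizer, Carathéodory's theorem applied to the gradients shows that only $n+1$ functions at a time need share a kernel. That argument is unavailable for nonsmooth preinvex functions, since $-|x|$ is preinvex and is Clarke stationary at its maximizer. The topological Helly theorem [5] needs acyclic sublevel sets, and those of $-|x|$ can be disconnected.

In the present paper we study how far the common kernel hypothesis of [3] can be weakened in this way on compact sets. The answer depends on the modulus of continuity. Section 2 gives an upper bound, which is exact for Lipschitz functions. Our main result, Theorem 2.3, shows that in dimension 13 there is no bound for continuous functions. It is proved in Section 3, and Section 4 treats duality.

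Let $E\subset R^n$ be nonempty. For $i=1,\dots,m$, let $F_i:E\to2^{Y_i}$ have nonempty values, where the normed space $Y_i\ne\{0\}$ is ordered by a pointed convex cone $\Omega_i$ with nonempty interior. The real line is ordered by $R_+$. We call $F_i$ *$\alpha$-Hölder*, $0<\alpha\le1$, if for some $C$ and all $x,x'\in E$,
$$F_i(x)\subset F_i(x')+\{y:\|y\|\le C|x-x'|^\alpha\}.$$
We write $t_+=\max\{t,0\}$ and $\chi(t)=\min\{t_+,1\}$.

DEFINITION 1.1 [3]. The function $F_i$ is *preinvex with kernel* $\eta$ if, for all $x_1,x_2\in E$ and $t\in[0,1]$, the point $x_2+t\eta(x_1,x_2)$ lies in $E$ and
$$tF_i(x_1)+(1-t)F_i(x_2)\subset F_i\big(x_2+t\eta(x_1,x_2)\big)+\Omega_i.$$

We say that *the alternative holds* for $F_1,\dots,F_m$ if one of the following mutually exclusive statements is true:

(i) some $x\in E$ satisfies $F_i(x)\cap(-\operatorname{int}\Omega_i)\neq\emptyset$ for all $i$;

(ii) there are $y_i^*$ in the dual cones $\Omega_i^*$, not all zero, with $\sum_i\langle y_i^*,y_i\rangle\ge0$ whenever $x\in E$ and $y_i\in F_i(x)$.

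The next result is [3, Theorem 2.1], applied to the product of the $F_i$ and the constant $-1$.

LEMMA 1.1. *If $F_1,\dots,F_m$ are preinvex with a common kernel, then the alternative holds.*

## 2. $k$-WISE PREINVEX SET-VALUED FUNCTIONS

DEFINITION 2.1. A finite family is *$k$-wise preinvex* if each subfamily of at most $k$ members is preinvex with a common kernel, which may depend on the subfamily. Let $\mathcal K(n,\alpha)$ be the least $k\ge 1$ such that the alternative holds for every $k$-wise preinvex family of $\alpha$-Hölder set-valued functions on a compact subset of $R^n$.

Both of our lower bounds use the following lemma.

LEMMA 2.1. *Let $\Psi_1,\dots,\Psi_m$ be real $\alpha$-Hölder functions on a compact convex set $E$. Let $\theta\in R$ and $0<c<1$, and assume:*

(a) *$\max_l\Psi_l>\theta$ on $E$;*

(b) *for each $x\in E$ and each set $I$ of at most $k$ indices there is $x'\in E$ such that, for $l\in I$, the points $x_t=(1-t)x+tx'$ satisfy*
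$$\Psi_l(x_t)\le\max\{\Psi_l(x)-ct,\theta\}\quad(0\le t\le1),\qquad \Psi_l(x_t)\le\theta\quad(1-c\le t\le 1).$$

*Then there is a $k$-wise preinvex family of $\alpha$-Hölder functions $f_l:E\to R_+$ such that*
$$\min_E\max_lf_l=1,\qquad \min_E\sum_l\lambda_lf_l\le1-m^{-2}\quad\text{for every probability vector }\lambda. \tag{2.1}$$
*In particular, the alternative fails for $f_1-1,\dots,f_m-1$.*

*Proof.* Let $v=\min_E\max_l\Psi_l>\theta$ be attained at $x^*$. By (b), for each $l$ there are points $x^l$ arbitrarily near $x^*$ with $\Psi_l(x^l)<v$. Choose them so that $e^{(\Psi_j(x^l)-v)/c^2}\le1+1/m$ for all $j$. Take $v'\in[\theta,v)$ with $v'\ge\max_l\Psi_l(x^l)$, and put
$$f_l=e^{(\Psi_l-v)/c^2}\,\chi\Big(\frac{\Psi_l-v'}{v-v'}\Big).$$
Then $\min_E\max_lf_l=1$. If $\lambda_l\ge1/m$, then $\sum_j\lambda_jf_j(x^l)\le(1-1/m)(1+1/m)$. This gives (2.1).

On the segment in (b) we have $f_l(x_t)\le e^{-t/c}f_l(x)$ for $l\in I$, and $f_l(x_t)=0$ for $t\ge1-c$. For $t\le1-c$ we have $e^{-t/c}\le(1+t/c)^{-1}\le1-t$. Hence $f_l(x_t)\le(1-t)f_l(x)$ on $[0,1]$. Since $f_l\ge0$, the kernel $\eta(\cdot,x)=x'-x$ serves all $l\in I$. ∎

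EXAMPLE 2.1. Let $E$ be an $n$-simplex, let the $\Psi_l$ be its $n+1$ barycentric coordinates, and let $c=\theta=1/(n+2)$. For $|I|\le n$, take for $x'$ a vertex whose index is not in $I$. Then (a) and (b) hold, so $\mathcal K(n,1)>n$.

The upper bound combines the scalarization of [6] with the familiar device of perturbing away degeneracy [4].

THEOREM 2.2. *We have $\mathcal K(n,\alpha)\le\lfloor n/\alpha\rfloor+1$. In particular, $\mathcal K(n,1)=n+1$.*

*Proof.* Let $k=\lfloor n/\alpha\rfloor+1$, and consider a family as in Definition 2.1 for which (ii) fails. Fix $e_i\in\operatorname{int}\Omega_i$ and put
$$f_i(x)=\max\big\{-1,\ \inf\{r: F_i(x)\cap(re_i-\operatorname{int}\Omega_i)\ne\emptyset\}\big\}.$$
The function $f_i$ is $\alpha$-Hölder, because $Ce_i-\Omega_i$ contains the unit ball for large $C$. Every kernel for $F_i$ is a kernel for $f_i$. Also, $f_i(x)<0$ exactly when $F_i(x)$ meets $-\operatorname{int}\Omega_i$.

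Statement (ii) fails for every subfamily. By Lemma 1.1 there are $c>0$ and points $x_I$, $|I|\le k$, with $f_i(x_I)<-c$ for $i\in I$.

If $|J|=k+1$ and $j\in J$, the image of $E$ under $(f_i-f_j)_{i\in J\setminus\{j\}}$ has Hausdorff dimension at most $n/\alpha<k$. It is therefore null in $R^k$. So we can choose $a\in(-c,0)^m$ such that at no point of $E$ are $k+1$ of the numbers $f_i(x)-a_i$ equal.

Let $x^*$ minimize $\max_i(f_i-a_i)$, and let $I$ be the set of indices attaining the maximum there. Then $|I|\le k$. If the maximum were nonnegative, a short step along $\eta(x_I,x^*)$, where $\eta$ is the kernel for $I$, would lower it. Hence $f_i(x^*)<a_i<0$ for all $i$, which gives (i). ∎

THEOREM 2.3. *There is an absolute constant $c_0>0$ with the following property. For every $k\ge1$ there are a convex body $E\subset R^{13}$ and a $k$-wise preinvex family $f_1,\dots,f_m:E\to R_+$, Hölder with exponent at least $c_0k^{-8}$, that satisfies* (2.1).

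COROLLARY 2.4. *For $n\ge13$ we have $(c_0/\alpha)^{1/8}\le\mathcal K(n,\alpha)\le n/\alpha+1$. For no $k$ does $k$-wise preinvexity imply the alternative for continuous functions on convex bodies in $R^{13}$.*

We do not claim that the numbers $13$ and $1/8$ are optimal.

## 3. CONSTRUCTION OF THE EXAMPLE

The variables will be $\xi=(y,z,\tau)\in R^3\times R^3\times R$ and $u,u'\in R^3$. Moving $u$ far outward lowers every function except those indexed by small spherical caps that contain the direction of $u$. Any $k$ caps can be avoided. While $u$ turns towards a suitable direction, $u'$ preserves the decrease already obtained, and a slow motion of $\xi$ makes the functions decrease strictly.

We begin with a map that raises dimension. Open maps of this kind go back to Anderson [1] and Wilson [13]; for co-Lipschitz maps see [2, 7]. We need a version with an explicit Hölder exponent, and prove it in full. In this section $e_i$ is the $i$th unit vector, and $C$ denotes constants that may depend on $m$.

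LEMMA 3.1. *Let $m\ge2$ and $\beta=(9m+29)^{-2}$. There are a closed ball $Y\subset R^3$, a number $t_*\in(0,1/4)$, and a $\beta$-Hölder map $g:R^3\to R^m_+$ with $\max_lg_l\ge1/m$, having the following property. For each $y\in Y$, each $i$, and each $\varepsilon\in(0,t_*]$ there is $v$ with $|v|\le1$ such that*
$$g(y+\varepsilon v)\le(1-\varepsilon)g(y)+\varepsilon e_i, \tag{3.1}$$
$$y'+tv\in Y\quad\text{whenever } y'\in Y,\ |y'-y|\le t_*,\ 0\le t\le t_*. \tag{3.2}$$

*Proof.* Give $Q=[0,1]^m$ the $\ell_1$ metric. Let $N=9m+29$, let $1/h_1$ be a large integer, and put $h_{j+1}=h_j^N$ and $Q_j=Q\cap h_jZ^m$. We construct finite sets $V_j$ in the unit ball of $R^3$, with labels $g^j:V_j\to Q_j$, such that:

1. $|V_j|\le h_j^{-m-2}$.
2. If $p\in V_j$ and $a$ is a grid neighbour of $g^j(p)$, then some $p'\in V_j$ has label $a$ and $|p-p'|\le A_jh_j$, where $A_j=2(h_1+\dots+h_j)\le1$.
3. In some ordering, each point has distance at least $h_j^{3m+9}$ from the affine hull of any three or fewer earlier points.

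Given 1, property 3 can be achieved by moving the points successively by at most $h_j^2$. Indeed, the forbidden slabs occupy volume at most $2\pi h_j^7$ in a ball of radius $h_j^2$. For $V_1$, take one copy of the origin for each label in $Q_1$ and perturb in this way.

Suppose $V_j$ is given. For each $p$ and $a$ in property 2, join $p$ to one such $p'$ by a segment. By 3, these segments form an embedded graph $\Gamma_j$. Extend $g^j$ affinely along its edges. Any two edges lie in a tetrahedron with vertices in $V_j$ and volume at least $h_j^{9m+27}/6$. Affine interpolation on this tetrahedron shows that $g^j$ has Euclidean Lipschitz constant at most $h_j^{1-N}$.

Let $d$ be the path metric giving each edge length $h_j$. Subdivide the edges into steps of $d$-length $h_{j+1}$. For a subdivision point $p$ and $a\in Q_{j+1}$ put
$$U(p,a)=\min_{q\in V_j}\big[d(p,q)+\|a-g^j(q)\|_1\big]\ \ge\ \|a-g^j(p)\|_1.$$
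For each pair with $U(p,a)\le mh_j$ take a copy of $p$ with label $a$. The number of copies is at most
$$2m|V_j|(h_j/h_{j+1}+1)(1/h_{j+1}+1)^m\le h_{j+1}^{-m-2}.$$
Perturb them as above to obtain $V_{j+1}$.

To check 2, let $a'$ be a neighbour of $a$, so that $U(p,a')\le mh_j+h_{j+1}$. If $U(p,a')\le mh_j$, use the pair $(p,a')$. Otherwise some minimizing $q$ differs from $p$. For if $p$ is a minimizer, some coordinate of $a'-g^j(p)$ exceeds $h_j$ in modulus, and the corresponding edge leads to another minimizer. One step from $p$ towards $q$ lowers $U$ by $h_{j+1}$ and gives the required pair. The perturbation adds at most $2h_{j+1}^2$ to the distance.

Let $Z$ be the compact set of cluster points of sequences $(p_j,g^j(p_j))$ with $p_j\in V_j$. For every $j$, each $(y,a)\in Z$ has a point $p\in\Gamma_j$ with $|y-p|\le Ch_{j+1}$ and $\|a-g^j(p)\|_1\le Ch_j$. So for two points of $Z$, the inequality $|y-y'|\le h_{j+1}$ implies $\|a-a'\|_1\le Ch_j$. Since $h_j=h_{j+2}^\beta$, the set $Z$ is the graph of a $\beta$-Hölder map $\tilde g$.

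Lifting grid paths by 2 and passing to the limit shows that, for $(y,a)\in Z$ and $a'\in Q$, there is $(y',a')\in Z$ with $|y-y'|\le\|a-a'\|_1$.

Let $M$ be the preimage under $\tilde g$ of the probability simplex, let $L\ge1$ be a Hölder constant of $\tilde g$, and put
$$g_l(y)=\min_{p\in M}\big[\tilde g_l(p)+L|y-p|^\beta\big]+2L\operatorname{dist}(y,M)^\beta.$$
This is a $\beta$-Hölder extension of $\tilde g|_M$. Along the segment from $y$ to a nearest point $p\in M$, every $g_l$ decreases at rate at least $\beta L\operatorname{dist}(\cdot,M)^{\beta-1}$. In particular $g(y)\ge g(p)$, so $g\ge0$ and $\max_l g_l\ge1/m$.

Let $Y=\{|y|\le4\}$, let $y\in Y$, and let $C_1$ be a large constant. If $|y-p|\ge C_1\varepsilon$, moving a distance $C_1\varepsilon$ towards $p$ gives (3.1). Otherwise move to $p$, and then to a point within $2\varepsilon$ of $p$ at which $g=(1-\varepsilon)g(p)+\varepsilon e_i$. In both cases $|v|\le C_1+2$.

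If $|y|\ge3$ and $\varepsilon$ is small, the first case occurs and $v$ points towards the unit ball. Hence (3.2) holds for small $t_*$; for $|y|<3$ it is immediate. Rescaling $y$ makes $|v|\le1$. ∎

The map $g$ improves only after jumps. The next lemma turns these jumps into motion along segments. Let $X=Y\times\{|z|\le1\}\times[-1,1]$ and $D=2+2/\beta$. For $0<b\le1/400$ define
$$P_l(\xi,0)=g_l(y)+b(|z|+|\tau|),$$
$$P_l(\xi,\varepsilon)=P_l(\xi,0)+\chi\Big(\frac\tau\varepsilon-1\Big)\chi\Big(3-\frac{|z|}\varepsilon\Big)\big(g_l(y+z)-g_l(y)\big).$$
With $C$ independent of $b$,
$$|P_l(\xi,\varepsilon)-P_l(\xi,0)|\le C\varepsilon^\beta,\qquad|\partial_\varepsilon P_l|\le C\varepsilon^{\beta-1}\quad\text{for a.e. }\varepsilon. \tag{3.3}$$

LEMMA 3.2. *Fix $b$. For each $i$ and all sufficiently small $\varepsilon>0$ there is a function $\psi=\psi_{i,\varepsilon}:X\to[0,C\varepsilon^\beta]$, with Lipschitz constant $\Lambda=\varepsilon^{-2/\beta}$, having the following property. For each $\xi\in X$ there is $\zeta$ with $|\zeta|\le2$ and $\xi+t_*\zeta\in X$ such that one of* (N), (T) *holds for all $l$, all $t\in[0,\varepsilon^D]$, and all $\varepsilon'$ with $|\varepsilon'-\varepsilon|\le b\varepsilon$:*

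(N) $\ \Delta\psi\le0$ *and* $\Delta P_l+\frac12\Delta\psi\le-\frac12bt$;

(T) $\ \Delta\psi\le400bt$ *and* $\Delta P_l\le t\big(-\frac12P_l(\xi,\varepsilon')+2(e_i)_l+2b\big)$.

*Here $\Delta$ denotes the increment of $\psi$ or of $P_l(\cdot,\varepsilon')$ from $\xi$ to $\xi+t\zeta$.*

*Proof.* For each $y_0\in Y$ choose $v$ by Lemma 3.1. The eight segments, or *legs*, numbered 1–8 below lead from $(y_0,0,0)$ to $(y_0+\varepsilon v,0,0)$, where the next such cycle begins. Legs 9–12 lead from an arbitrary $(y,z,\tau)\in X$ to $(y,0,0)$; those not needed are omitted. Legs 1 and 7 last time $\varepsilon$, and the others have unit speed.

| Leg | Motion | Bound $A$ |
|---|---|---|
| 1 | $z$ from $0$ to $\varepsilon v$ | $b$ |
| 2 | $\tau$ up to $(1-3b)\varepsilon$ | $b$ |
| 3 | $\tau$ up to $(1+3b)\varepsilon$ | $3$ |
| 4 | $\tau$ up to $(2-3b)\varepsilon$ | see below |
| 5 | $\tau$ up to $(2+3b)\varepsilon$ | $3$ |
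| 6 | $\tau$ up to $3\varepsilon$ | $b$ |
| 7 | $(y,z)$ to $(y_0+\varepsilon v,0)$ | $b$ |
| 8 | $\tau$ to $0$ | $2b$ |
| 9 | $\tau$ towards $0$ until $\lvert\tau\rvert\le3\varepsilon$ | $-b$ |
| 10 | $\tau$ to $0$ | $C\varepsilon^{\beta-1}$ |
| 11 | $z$ towards $0$ until $\lvert z\rvert\le\varepsilon$ | $-b/2$ |
| 12 | $z$ to $0$ | $b$ |

Translate a leg by a vector of length at most $1/\Lambda\le b\varepsilon$. We claim that along the translate each $P_l(\cdot,\varepsilon')$ increases at rate at most $A$.

On legs 1, 2, 11, and 12 the first cutoff vanishes. On legs 6 and 9 both cutoffs are constant. On leg 7 both equal 1 and $y+z$ is constant. So on these legs only $b(|z|+|\tau|)$ changes. The bound on leg 10 follows from Hölder continuity.

The translation changes the values of $g$ by at most $C\varepsilon^2$. This gives the bound on leg 8, and on legs 3–5 it gives
$$g_l(y+z)-g_l(y)\le-\varepsilon g_l(y_0)+\varepsilon(e_i)_l+C\varepsilon^2.$$
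The bounds on legs 3 and 5 follow. On leg 4 the first cutoff has slope $1/\varepsilon'$ and the second equals 1. Since $P_l\le g_l(y_0)+C\varepsilon^\beta$ there, the second inequality of (T) holds along the translate.

Now assign to each leg a *credit*, an affine function of time. Its slope is $0$ if $A<0$ and $-4A$ if $A>0$. The credit drops by $b\varepsilon$ from the end of each leg to the start of the next. Outside leg 4, a cycle therefore loses at most $(4\cdot46+8)b\varepsilon$. Restore exactly this loss on leg 4, which takes a slope at most $400b$.

Use the same credits on every cycle, normalized to have minimum $0$. Define the credits on legs 9–12 backwards from the start of the cycle. All credits then lie in $[0,C\varepsilon^\beta]$, and all slopes have modulus at most $\Lambda$. Put
$$\psi(\xi)=\inf\{o+\Lambda|\xi-p|:\ p\text{ is a point of a leg, with credit }o\}.$$
Every $\xi\in X$ starts a leg, so $\psi\le C\varepsilon^\beta$. Hence nearly minimizing points $p$ satisfy $|\xi-p|\le1/\Lambda$.

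Such a point is also at least time $\varepsilon^D$ from the end of its leg. Otherwise the start of the next leg would improve the value by at least $b\varepsilon-3\Lambda\varepsilon^D\ge b\varepsilon/2$.

Move $\xi$ and $p$ together with the velocity $\zeta$ of the leg. Up to the error in the infimum, $\Delta\psi$ is at most the change of credit. This gives (T) on leg 4 and (N) on the other legs.

The point $\xi+t_*\zeta$ lies in $X$. For $y$ this follows from (3.2). A moving coordinate $z$ or $\tau$ either has modulus at most $1/2$ or moves almost directly towards $0$.

Finally, take a minimizing sequence along which the leg number is constant and the velocities converge. The error disappears in the limit. ∎

LEMMA 3.3. *There is $\delta\in(0,1/10)$, with $1/\delta=O(k^2)$, having the following property. Given $u\in R^3$ and at most $k$ unit vectors $\omega$, there is a unit vector $d$ such that each $\omega$ satisfies either $\langle\omega,d\rangle\le0$, or*
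$$\langle\omega,w\rangle\le(1-2\delta)|w|\quad\text{for all } w=\lambda u+td \text{ with } t\ge0,\ \lambda|u|\ge-t/8.$$

*Proof.* Take the north pole in the direction of $u$, or arbitrarily if $u=0$. Give $d$ polar angle $3\pi/4$. The first condition then holds for every $\omega$ of polar angle at most $\pi/4$.

The directions of the vectors $w$ lie on the meridian through $d$, at polar angles at most $5\pi/6$. For any other $\omega$, the cap of radius $\arccos(1-2\delta)$ about $\omega$ meets this arc only for a set of longitudes of measure $O(\sqrt\delta)$. If $k\sqrt\delta$ is small, some longitude remains. ∎

*Proof of Theorem 2.3.* We construct functions satisfying the hypotheses of Lemma 2.1.

**Step 1: Constants.** Take $\delta$ from Lemma 3.3. Choose unit vectors $\omega_1,\dots,\omega_m\in R^3$, with $m=O(k^2)$, so that each $w\neq0$ has an index $i(w)$ with $\langle\omega_{i(w)},w\rangle\ge(1-\delta/4)|w|$. Apply Lemma 3.1 with this $m$, and put
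$$\alpha=\frac\beta D<\frac1{160},\qquad\gamma=\frac1{4m},\qquad a=\frac\gamma{400},\qquad K=\frac6{a\delta},\qquad B=1+\max_l\max_Yg_l,$$
$$s_1=4B+4,\qquad C_0=2\cdot4^{1/\alpha},\qquad R_0=8C_0s_1^{1/\alpha},\qquad c_1=\frac{a\gamma}{8s_1}.$$
Four more positive numbers $b,\iota,\varepsilon_0,1/V$ are chosen in this order. Each is sufficiently small in terms of the constants preceding it. Let
$$E=X\times\{|u|\le R_0\}\times\{|u'|\le R_0\}\subset R^{13}.$$

**Step 2: The functions.** For $0<s\le R_0^\alpha$ write $\rho=s^{1/\alpha}$ and $\varepsilon(s)=\varepsilon_0s^{1/\beta}$. Define
$$\mu_l(u,u',s)=K\max\{s/\rho,1\}\Big[\big(\langle\omega_l,u\rangle-(1-\delta)\rho\big)_++\big(\langle\omega_l,u'\rangle-(1-\delta)\rho\big)_+\Big],$$
$$\Phi_l(\xi,u,u',s)=P_l(\xi,\varepsilon(s))-s+\mu_l(u,u',s).$$
By (3.3) and the choice of $\varepsilon_0$,
$$s\mapsto P_l(\xi,\varepsilon(s))\ \text{ is $\iota$-Lipschitz on }[0,R_0^\alpha]. \tag{3.4}$$
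Since $\mu_l$ is nonincreasing in $s$, so is $\Phi_l+s/2$. In the region $|u|,|u'|\le2\rho$, the function $\Phi_l$ is Lipschitz in $s$, with a constant $K_1$ depending only on $K,\alpha,R_0$.

Choose a set $W\subset\{0<|w|\le R_0\}$, accumulating only at $0$, that has a point within $\iota|u|/2$ of each $u$ with $0<|u|\le R_0$. For $w\in W$ let $\psi_w=\psi_{i(w),\varepsilon(|w|^\alpha)}$. For small $\varepsilon_0$ we have $\psi_w\le\iota^2|w|^\alpha/4$. Put $\sigma(\xi,0)=0$ and, for $u\ne0$,
$$\sigma(\xi,u)=|u|^\alpha-\min_{w\in W}\big[\psi_w(\xi)+\iota|u|^{\alpha-1}|u-w|\big]. \tag{3.5}$$
The minimum lies in $[0,\iota^2|u|^\alpha]$. So only the finitely many $w$ with $|u-w|\le\iota|u|$ can attain it.

For $x=(\xi,u,u')\in E$ define
$$s(x)=\max\{\sigma(\xi,u),\sigma(\xi,u')\},\qquad\Psi_l(x)=\Phi_l(x,s(x)),$$
with $\Psi_l(\xi,0,0)=P_l(\xi,0)$. If $r=\max\{|u|,|u'|\}$ and $\rho=s(x)^{1/\alpha}$, then
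$$(1-\iota)r\le\rho\le r. \tag{3.6}$$

We check Hölder continuity, allowing $C$ in this paragraph to depend on all the parameters. Since $2\alpha/\beta^2\le1$, the function $\psi_w$ has Lipschitz constant at most $C/|w|$. So $s(x)$ and $\mu_l(u,u',s(x))$ have local Lipschitz constants at most $C/r$. Also $1/\varepsilon(s(x))\le C/r$ and $|\Psi_l(x)-P_l(\xi,0)|\le Cr^\alpha$. Consider two points at distance $h\le1$. If $r\ge2\sqrt h$ at one of them, their values differ by at most $C(h^\beta+\sqrt h)$. Otherwise they differ by at most $C(h^\beta+h^{\alpha/2})$. Thus $\Psi_l$ is Hölder with exponent $\alpha/2\ge c_0k^{-8}$.

**Step 3: Condition (a), with $\theta=2\gamma$.** Fix $x$ and write $s=s(x)$. By symmetry assume $s=\sigma(\xi,u')$. Write $P_l$ and $\mu_l$ for the values at $(x,s)$.

If $s>0$, let $w$ attain the minimum in (3.5) for $u'$, and let $i=i(w)$. Then $\langle\omega_i,u'\rangle\ge(1-\delta/2)|u'|$ and $|u'|\ge\rho$. Hence
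$$\mu_i\ge K\delta s/2=3s/a. \tag{3.7}$$
If $s\le\gamma/2$, an index with $g_l(y)\ge4\gamma$ has $\Psi_l(x)\ge4\gamma-2s\ge3\gamma$. Otherwise $\Psi_i(x)\ge(3/a-2)s\ge3\gamma$. This proves (a).

**Step 4: An estimate along segments.** Fix $I$ with $|I|\le k$. Take $d$ from Lemma 3.3 for $u$ and the $\omega_l$, $l\in I$. From now on $l\in I$. Our segments have the form
$$x_t=(\xi+t\zeta,\ \lambda u+tV'd,\ \lambda u'),\qquad\lambda=1-\kappa t,$$
with $\kappa\ge0$ and $V'>0$ to be specified. Write $s(t)=s(x_t)$.

Suppose $s>0$ and $1/20\le\lambda\le1$. If $\langle\omega_l,d\rangle\le0$, adding $tV'd$ does not increase the first term of $\mu_l$. Otherwise that term vanishes at $x_t$, by Lemma 3.3 and (3.6). Hence
$$\Psi_l(x_t)\le\Phi_l\big(\xi+t\zeta,\lambda u,\lambda u',s(t)\big). \tag{3.8}$$

Put $q=1-\lambda^\alpha$, so that $\alpha\kappa t\le q\le20\alpha\kappa t$. Use the same $w$ in (3.5) at $(\xi+t\zeta,\lambda u')$. The second term in the bracket grows by at most $40\iota\kappa t|u'|^\alpha$. Since $|u'|^\alpha-s\le\iota^2|u'|^\alpha$ and $|u'|^\alpha\le2s$, we obtain
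$$s(t)\ge\lambda^\alpha s-\Delta\psi_w-100\iota\kappa st. \tag{3.9}$$

Suppose also that $\Delta\psi_w\le400bt$. To estimate (3.8), first move $\xi$, next replace $(u,u',s)$ by $(\lambda u,\lambda u',\lambda^\alpha s)$, and last replace $\lambda^\alpha s$ by $s(t)$. The last change costs nothing if it increases $s$. Otherwise the bound $K_1$ applies, because $\lambda r\le2s(t)^{1/\alpha}$ by (3.6). Thus
$$\Psi_l(x_t)-\Psi_l(x)\le\Delta P_l+(1+\iota)qs+\mu_l^\lambda-\mu_l+K_1(400b+100\iota\kappa s)t. \tag{3.10}$$
Here $\Delta P_l$ is taken at $\varepsilon'=\varepsilon(s)$, and $\mu_l^\lambda=\mu_l(\lambda u,\lambda u',\lambda^\alpha s)$. The definition of $\mu_l$ gives $\mu_l^\lambda\le\lambda^\alpha\mu_l$, and gives $\mu_l^\lambda=\lambda\mu_l$ if $\lambda\rho\ge1$.

We shall always have $\kappa s\le R_0^\alpha+a/\alpha$. So the last term of (3.10) is at most $c_1t/2$, by the choice of $b$ and $\iota$.

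**Step 5: Condition (b) when $s>s_1$.** Take $\zeta=0$, $\kappa=1$, $V'=R_0$, and $0\le t\le1$. The segment ends at $(\xi,R_0d,0)\in E$.

For $t\le19/20$ we have $\lambda\rho\ge1$, and (3.10) gives
$$\Psi_l(x_t)-\Psi_l(x)\le t(s/4-\mu_l+c_1).$$
If $\mu_l\ge s/2$, this is at most $-c_1t$. Otherwise, since $P_l\le B$, we get $\Psi_l(x_t)\le B-s/4+c_1\le0$.

For $t\ge19/20$, the middle component of $x_t$ has norm at least $0.9R_0$, whereas $\lambda r\le R_0/20$. By Lemma 3.3 and (3.6), both terms of $\mu_l$ vanish at $x_t$. Hence $\Psi_l(x_t)\le B-(R_0/2)^\alpha\le0$.

**Step 6: Condition (b) when $s\le s_1$.** If $s=0$, take $\zeta=0$ and $\kappa=0$. Otherwise take $\zeta$ from Lemma 3.2 for $\psi_w$. Put $\kappa=0$ in case (N) and $\kappa=a/(\alpha s)$ in case (T). Let $V'=V$ and $0\le t\le T=R_0/(2V)$.

We have $C_0r\le R_0/4$, and $\kappa r$ is bounded independently of $x$ and $V$. For large $V$, therefore, $\kappa r\le V/16$ and $T\le t_*$. It follows that the segment lies in $E$.

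*Late times: $t>0$ and $tV\ge C_0r$.* Here $|\lambda|r\le tV/8$. By (3.6), $s(t)\ge(tV/2)^\alpha\ge4s$. By Lemma 3.3, $\mu_l$ vanishes at $x_t$. Using (3.4) and the Hölder continuity of $P_l(\cdot,0)$, we find
$$\Psi_l(x_t)-\Psi_l(x)\le Ct^\beta-(1-\iota)s(t)+(1+\iota)s\le Ct^\beta-\tfrac12(tV/2)^\alpha\le-t$$
for large $V$, since $\alpha\le\beta$. Every $t\ge T/2$ is late, and then $\Psi_l(x_t)\le B-(R_0/8)^\alpha\le0$.

*Early times: $tV<C_0r$.* Here $s>0$. Put $\varepsilon=\varepsilon(|w|^\alpha)$. Then $\varepsilon^D=\varepsilon_0^D|w|\ge\varepsilon_0^Dr/2$, so $t\le\varepsilon^D$ for large $V$. Likewise $\lambda\ge1/2$. For small $\iota$ we have $|\varepsilon(s)-\varepsilon|\le b\varepsilon$. Thus Lemma 3.2 applies.

In case (N), (3.9) gives $s(t)\ge s-\Delta\psi_w\ge s$. By (3.8) and the monotonicity of $\Phi_l+s/2$,
$$\Psi_l(x_t)-\Psi_l(x)\le\Delta P_l+\tfrac12\Delta\psi_w\le-\tfrac12bt.$$

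In case (T), we have $at\le qs\le20at$ and $P_l\ge-\iota s_1$. For small $b$ and $\iota$, (3.10) becomes
$$\Psi_l(x_t)-\Psi_l(x)\le-\tfrac t2(P_l)_++2t(e_i)_l+q\big((1+\iota)s-\mu_l\big)+c_1t.$$
There are four possibilities.

- If $l=i$, then $q\mu_i\ge3t$ by (3.7). The right side is at most $(40a+c_1-1)t\le-c_1t$.
- If $l\ne i$ and $P_l\ge\gamma/2$, it is at most $(40a+c_1-\gamma/4)t\le-c_1t$.
- If $l\ne i$, $P_l<\gamma/2$, and $\Psi_l(x)\ge\gamma$, then $\mu_l-s>\gamma/2$. The right side is at most $-q\gamma/4+c_1t\le-c_1t$, because $q\ge at/s_1$.
- If $l\ne i$ and $\Psi_l(x)<\gamma$, it is at most $(40a+c_1)t\le\gamma$. Hence $\Psi_l(x_t)\le2\gamma$.

Rescale $[0,T]$ to $[0,1]$. Steps 5 and 6 then give (b) with $\theta=2\gamma$ and $c=T\min\{c_1,b/2\}$. Lemma 2.1 completes the proof. ∎

## 4. LAGRANGIAN DUALITY

Let $F_i,G_i$ $(1\le i\le p)$ and $H_j$ $(1\le j\le q)$ map $E_0\subset R^n$ to nonempty subsets of $R$, with $F_i(x)\subset R_+$ and $G_i(x)\subset\operatorname{int}R_+$. Write $F,G,H$ for their products. Orders and quotients are componentwise, and W-Min and W-Max denote the weakly minimal and weakly maximal points. The problem of [3] is
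$$\text{W-Min}\ \frac{F(x)}{G(x)}\quad\text{subject to } H(x)\cap(-R^q_+)\ne\emptyset,\ x\in E_0. \tag{FP}$$
For a nonnegative $p\times q$ matrix $S$ put
$$\mathcal D(S)=\text{W-Min}\Big\{\frac{y+Sw}z:\ x\in E_0,\ y\in F(x),\ z\in G(x),\ w\in H(x)\Big\}.$$
The dual problem is
$$\text{W-Max}\ \bigcup_S\mathcal D(S). \tag{DFP}$$
We minimize over $E_0$, as is usual for Lagrangian duals (see, e.g., [8]). The dual printed in [3] minimizes over the feasible set, in which case $S=0$ already reproduces the primal values.

THEOREM 4.1 (Strong Duality Theorem). *Let $E_0$ be compact and let all the data be Lipschitz. Suppose that the $p+q$ maps $F_i\times(-G_i)$ and $H_j$ form an $(n+1)$-wise preinvex family, and that $H(\hat x)$ meets $-\operatorname{int}R^q_+$ for some $\hat x\in E_0$. Then every weakly minimal value of* (FP) *is a weakly maximal value of* (DFP).

*Proof.* We follow [3], using Theorem 2.2 for the alternative. Let $\lambda=y_0/z_0$ be a weakly minimal value, attained at $x_0$, and take $w_0\in H(x_0)$ with $w_0\le0$.

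The maps $F_i-\lambda_iG_i$ and $H_j$ are Lipschitz and $(n+1)$-wise preinvex, and (i) fails for them. So there is a nonzero $(u,v)\ge0$ with
$$\sum_iu_i(y_i-\lambda_iz_i)+\langle v,w\rangle\ge0 \tag{4.1}$$
for all $x\in E_0$, $y\in F(x)$, $z\in G(x)$, and $w\in H(x)$. Taking $x=\hat x$ gives $u\ne0$. Taking $x=x_0$ gives $\langle v,w_0\rangle=0$.

Choose $e\ge0$ with $\langle u,e\rangle=1$, and put $Sw=\langle v,w\rangle e$. Then $(y_0+Sw_0)/z_0=\lambda$, while (4.1) excludes $(y+Sw)/z<\lambda$. Hence $\lambda\in\mathcal D(S)$.

For any $S'\ge0$ we have $(y_0+S'w_0)/z_0\le\lambda$. So no element of $\mathcal D(S')$ is strictly greater than $\lambda$. ∎

THEOREM 4.2. *For every $k$ there is a problem* (FP) *with $p=1$ and single-valued Hölder data on a convex body in $R^{14}$ such that:*

1. *$F$, $-G$, and any $k$ of the constraints have a common kernel;*
2. *there is a strictly feasible point, and the minimum is attained;*
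3. *the supremum of* (DFP) *is strictly smaller than that minimum.*

*Proof.* Take $E$ and $f_1,\dots,f_m$ from Theorem 2.3. On $E_0=E\times[0,2]$ put
$$F(x,t)=t,\qquad G(x,t)=1,\qquad H_l(x,t)=f_l(x)-t.$$
If $\eta$ is a kernel for $k$ of the $f_l$, then $(\eta(x_1,x_2),t_1-t_2)$ is the required common kernel.

Let $x^*$ minimize $\max_lf_l$. By (2.1), the point $(x^*,2)$ is strictly feasible, and the minimum equals 1 and is attained at $(x^*,1)$.

For any multipliers $S_l\ge0$, (2.1) provides $x$ with $\sum_lS_lf_l(x)\le(1-m^{-2})\sum_lS_l$. At $(x,1-m^{-2})$ the Lagrangian is at most $1-m^{-2}$. So every dual value is at most $1-m^{-2}$. ∎
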